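# Generic closedness of linear images of convex cones: a proof by orthants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Moors proved that, for each closed convex cone $K$ in $\mathbb{R}^n$, the linear mappings $T:\mathbb{R}^n\to\mathbb{R}^m$ with $T(K)$ closed contain a dense open set. We give a short, self-contained proof, based on the fact that a convex cone which meets every open orthant is the whole space. The proof needs no relative interiors, genericity of maximal rank, separation or measure theory. The same argument shows that the exceptional mappings form a porous set, even when $K$ is replaced by any closed convex subset of $\mathbb{R}^n$.

**AMS subject classification:** Primary 47N10; Secondary 52A20, 90C25.

**Keywords:** closed convex cone; linear image; orthant; rank-one perturbation; porosity.

## 1 Introduction

By a *cone* we mean a nonempty set that contains all nonnegative multiples of its elements. An *open orthant* of $\mathbb{R}^m$ is one of the $2^m$ sets
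$$\{y\in\mathbb{R}^m : \sigma_i y_i>0 \text{ for all } 1\le i\le m\},\qquad \sigma\in\{-1,1\}^m.$$
Throughout, $m,n\ge 1$, the spaces $\mathbb{R}^n$ and $\mathbb{R}^m$ are Euclidean, and the space $L(\mathbb{R}^n,\mathbb{R}^m)$ of linear mappings carries the operator norm.

A linear image of a closed convex cone $K$ need not be closed, and this is the obstacle to the Farkas lemma for general cones. Borwein and Moors [2, Theorem 1] showed that the obstacle is rare: the interior of $\{T : T(K)\text{ is closed}\}$ is dense in $L(\mathbb{R}^n,\mathbb{R}^m)$. Our purpose is to prove their theorem more simply.

The proof in [2] restricts attention to mappings of maximal rank on $K-K$ and divides into cases according to the dimension of that space. It then moves a relative interior point of $K$ into the kernel. Its key lemma, that the kernel continues to meet the relative interior under perturbation, rests on the continuity of the projection onto the kernel. The sequel [3] shows that the exceptional set is $\sigma$-porous. Dinh and Pham [4] extend both results to closed convex sets, following the same scheme and quoting the key lemma of [2].

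Another route passes through measure. For cones with nonempty interior, Amelunxen and Lotz [1, Proposition 2.6] show that the ill-posed homogeneous conic systems form a closed null set. Together with separation, this gives the theorem for such cones. Their result is related to the fact that randomly rotated cones touch with probability zero [6, §6.5].

Both routes show that a generic $T$ satisfies
$$\ker(T)\cap K=\{0\}\qquad\text{or}\qquad T(K)=\mathbb{R}^m. \tag{1}$$
We reach (1) directly. The second alternative is equivalent to finitely many visibly open conditions, namely that $T(K)$ meet each open orthant. If the first alternative fails, then any one of these conditions can be achieved by moving the image of a kernel vector from $0$ into the orthant. The dimension and boundary structure of $K$ never enter.

The ingredients are familiar. Proposition 1 below is classical (compare [2, Proposition 3]) and Proposition 2 is folklore; both are proved here in full. Rank-one perturbations are a standard tool in work on the distance to ill-posedness, which goes back to Renegar; see [5]. The contribution is their use one orthant at a time, which we have not seen elsewhere.

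## 2 Two Illustrative Examples

Neither example is needed for the proofs. The first shows both alternatives of (1) occurring next to an exceptional mapping.

**Example 1** Let $K:=\{(a,b,c): a\ge0,\ c\ge 0,\ b^2\le ac\}$, the usual circular cone in other coordinates, and let $T_\lambda(a,b,c):=(b,c+\lambda a)$. Then
$$T_0(K)=\{(u,v):v>0\}\cup\{(0,0)\}$$
is not closed. If $\lambda>0$ then $\ker(T_\lambda)\cap K=\{0\}$. If $\lambda<0$ then $T_\lambda(K)=\mathbb{R}^2$, because $(u,v)$ is the image of $(a,u,v-\lambda a)$, which lies in $K$ for large $a$. ∎

The second shows that a single rank-one perturbation need not achieve (1). This is why we divide the task among the orthants.

**Example 2** Let $K:=\mathbb{R}^2$ and let $T:=0\in L(\mathbb{R}^2,\mathbb{R}^2)$. A rank-one perturbation of $T$ is neither injective nor surjective, so it fails (1). ∎

## 3 Preliminary Results

We need one elementary fact for each alternative in (1).

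**Proposition 1** *Let $K$ be a closed cone in $\mathbb{R}^n$. Then*
$$\mathcal{A}:=\{T\in L(\mathbb{R}^n,\mathbb{R}^m):\ker(T)\cap K=\{0\}\}$$
*is open, and $T(K)$ is closed for every $T\in\mathcal{A}$.*

**Proof:** Let $T\in\mathcal{A}$. The unit vectors of $K$ form a compact set, so there is $\alpha>0$ with $\|Tx\|\ge \alpha\|x\|$ for all $x\in K$. Hence $S\in\mathcal{A}$ whenever $\|S-T\|<\alpha$. Also, if $x_j\in K$ and $Tx_j\to y$, then $(x_j)$ is bounded. It therefore has a cluster point $x\in K$, and $Tx=y$. ∎

**Proposition 2** *A convex cone $C\subseteq\mathbb{R}^m$ that meets every open orthant equals $\mathbb{R}^m$.*

**Proof:** First, any convex set $D\subseteq\mathbb{R}^m$ that meets every open orthant contains $0$. This is clear for $m=1$. For $m>1$ and any open orthant $P$ of $\mathbb{R}^{m-1}$, the set $D$ meets both $P\times(0,\infty)$ and $P\times(-\infty,0)$, so by convexity it meets $P\times\{0\}$. Induction now applies to $\{u:(u,0)\in D\}$.

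Next, let $y\in\mathbb{R}^m$. If $c\in C$ lies in an open orthant, then $tc-y$ lies in the same orthant for large $t$. So $C-y$ meets every open orthant and hence contains $0$. That is, $y\in C$. ∎

## 4 The Main Results

**Theorem 1** (Borwein and Moors) *For every closed convex cone $K$ in $\mathbb{R}^n$, the open set*
$$\operatorname{int}\{T\in L(\mathbb{R}^n,\mathbb{R}^m):T(K)\text{ is closed}\}$$
*is dense in $L(\mathbb{R}^n,\mathbb{R}^m)$.*

**Proof:** Let $\mathcal{A}$ be as in Proposition 1. For each open orthant $Q$ of $\mathbb{R}^m$ put
$$\mathcal{G}_Q:=\mathcal{A}\ \cup\ \bigcup_{x\in K}\{T: Tx\in Q\}.$$
This set is open, being a union of open sets. It is also dense. Indeed, if $T\notin\mathcal{A}$ then $Tx=0$ for some unit vector $x\in K$. For any $q\in Q$, the mapping
$$S:=T+\langle x,\cdot\rangle\, q$$
sends $x$ to $q$ and so belongs to $\mathcal{G}_Q$. Moreover $\|S-T\|=\|q\|$, which can be made arbitrarily small.

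The finite intersection $\mathcal{G}:=\bigcap_Q\mathcal{G}_Q$ is therefore open and dense. Let $T\in\mathcal{G}$. If $T\in\mathcal{A}$, then $T(K)$ is closed by Proposition 1. Otherwise the convex cone $T(K)$ meets every open orthant, so by Proposition 2 it is the closed set $\mathbb{R}^m$. ∎

This completes the proof of the theorem of [2]. By keeping track of radii we also obtain the later $\sigma$-porosity theorems of [3] and [4, Theorem 1.1], in a uniform form. Write $B(T,r)$ for the open ball with centre $T$ and radius $r$. A set $\mathcal{E}$ is *porous* if for each $T\in\mathcal{E}$ there is $\delta>0$ such that, for all small $r$, the ball $B(T,r)$ contains a ball of radius $\delta r$ disjoint from $\mathcal{E}$. It is *$\sigma$-porous* if it is a countable union of porous sets.

**Corollary 1** *Let $X$ be a nonempty closed convex subset of $\mathbb{R}^n$ and let $\delta:=(4\sqrt m)^{-2^m}$. Every open ball of radius $r$ in $L(\mathbb{R}^n,\mathbb{R}^m)$ contains an open ball of radius $\delta r$ all of whose members map $X$ onto a closed set. In particular,*
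$$L(\mathbb{R}^n,\mathbb{R}^m)\setminus\operatorname{int}\{T:T(X)\text{ is closed}\}$$
*is porous.*

**Proof:** Let $K:=\{x: X+tx\subseteq X\text{ for all }t\ge0\}$ be the recession cone of $X$. It is a closed convex cone, and we form $\mathcal{A}$, $\mathcal{G}_Q$ and $\mathcal{G}$ from it as above.

(a) *$T(X)$ is closed for each $T\in\mathcal{G}$.* If $T(K)=\mathbb{R}^m$ then $T(X)\supseteq T(X)+T(K)=\mathbb{R}^m$. Otherwise $T\in\mathcal{A}$. Suppose that $x_j\in X$ and $Tx_j\to y$. As in Proposition 1, it suffices to show that $(x_j)$ is bounded. If it is not, then along a subsequence $\|x_j\|\to\infty$ and $x_j/\|x_j\|$ tends to a unit vector $x$ with $Tx=0$. For all $z\in X$ and $t\ge0$,
$$z+tx=\lim_{j\to\infty}\left[\Big(1-\frac{t}{\|x_j\|}\Big)z+\frac{t}{\|x_j\|}\,x_j\right]\in X.$$
Thus $x\in K$, which contradicts $T\in\mathcal{A}$.

(b) *For each open orthant $Q$, every ball $B(T,r)$ contains a ball of radius $\rho:=r/(4\sqrt m)$ that lies in $\mathcal{G}_Q$.* This is clear if $B(T,r/2)\subseteq\mathcal{A}$. Otherwise some $T'\in B(T,r/2)$ vanishes at a unit vector $x\in K$. Let $q$ be the point of $Q$ whose coordinates all have absolute value $\rho$, and put $S:=T'+\langle x,\cdot\rangle q$. Since $\|q\|=r/4$ and $\rho\le r/4$, we have $B(S,\rho)\subseteq B(T,r)$. Every $S'\in B(S,\rho)$ satisfies $\|S'x-q\|<\rho$, so $S'x\in Q$ and $S'\in\mathcal{G}_Q$.

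Applying (b) to the $2^m$ orthants in turn gives nested balls, the last of which has radius $\delta r$ and lies in $\mathcal{G}$. Part (a) finishes the proof. ∎

## References

[1] D. Amelunxen and M. Lotz, "Gordon's inequality and condition numbers in conic optimization," arXiv:1408.3016.

[2] J. M. Borwein and W. B. Moors, "Stability of closedness of convex cones under linear mappings," *J. Convex Anal.*, **16** (2009), 699–705.

[3] J. M. Borwein and W. B. Moors, "Stability of closedness of convex cones under linear mappings II," *J. Nonlinear Anal. Optim.*, **1** (2010), 1–7. (Result cited as reported in [4].)

[4] S. T. Dinh and T.-S. Pham, "Stability of closedness of closed convex sets under linear mappings," *J. Convex Anal.*, **28** (2021), 1281–1291; arXiv:2001.07896.

[5] A. S. Lewis, "The structured distance to ill-posedness for conic systems," arXiv:math/0309100.

[6] R. Schneider and W. Weil, *Stochastic and Integral Geometry*, Springer, Berlin, 2008.
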